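# From Smooth to Analytic: Which Activations Allow Bounded-Norm Networks to Be Learned in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the Lipschitz activations $\sigma$ for which bounded-norm networks with one hidden layer can be learned in polynomial time under every distribution on the unit ball. The criterion is that $\sigma\circ\tanh$ extends to a bounded holomorphic function on a strip around the real line. When it holds, a kernel machine learns these networks agnostically. When it fails, no polynomial statistical query algorithm exists, and any polynomial-time algorithm would give quantum circuits of size $2^{o(n)}$ for a worst-case lattice problem in infinitely many dimensions $n$. Hardness holds for a single neuron with agnostic labels, and also for binary labels whose conditional mean is exactly a network. More generally, we show that for every activation the kernel machine is optimal up to polynomial changes in cost and accuracy.

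## 1 Introduction

Distribution-free guarantees for neural networks depend sharply on the activation function. With inputs and weights in the unit ball, sigmoid networks with one hidden layer can be learned to accuracy $\epsilon$ in time polynomial in $1/\epsilon$. For ReLU networks the same method takes time $2^{O(1/\epsilon)}$ [9]. Goel and Klivans [10] ask which networks can be learned in polynomial time without distributional assumptions. We settle the part of this question that concerns the activation, for one hidden layer of any width.

The known algorithms approximate the activation by a power series and run a kernel machine, at a cost governed by the size of the coefficients. One might expect this to be wasteful, since a kernel machine makes no attempt to find the hidden weights. One might also expect the difficulty with the ReLU to come from its kink, so that any infinitely differentiable activation would be easy.

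In this paper we show that neither expectation is correct. If every accurate power series for $\sigma$ has large coefficients, then $\sigma$ oscillates at high frequency in some small window. A network can isolate this oscillation and place it along a hidden direction. Finding that direction is hard for statistical queries, and an algorithm that finds it can be used to decode lattices. The resulting lower bound is polynomially related to the cost of the kernel machine (Theorem 8).

We finish by deriving the classification. An activation on $\mathbb R$ allows polynomial-time learning at every fixed norm bound exactly when it is real-analytic. At a single norm bound the criterion lies strictly between analyticity on the open and on the closed range of pre-activations. The lower bounds are unconditional for statistical queries. For general algorithms they rest on the worst-case hypothesis in Section 4.

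### 1.1 Notation

Norms are Euclidean, $\mathbf e_j$ is the $j$th coordinate vector, and $0<\epsilon\le1$. The variables $Z,Z'\sim N(0,1)$ are independent, $S=Z+Z'$, and $G\sim N(0,I_n)$. Unless stated otherwise, $c,C>0$ and the constants in $O(\cdot)$ are absolute and may change between lines.

## 2 Related Work

Shalev-Shwartz, Shamir and Sridharan [15] introduced the kernel method that we use. Goel, Kanade, Klivans and Thaler [9] applied it to ReLU and sigmoid networks, and Goel, Klivans and Koehler [11] used complex-analytic approximation of activations. Shilton et al. [16] control the capacity of a flattened network through its associated activation, the Taylor series with all coefficients replaced by their absolute values. We measure approximants in the same way. Theorem 1 is a routine form of these results. Complex-analytic estimates for polynomials with small coefficient sum also appear in population recovery [13].

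The closest lower bounds concern Gaussian inputs, whose norm grows with the dimension. There, every non-polynomial activation is hard for agnostic statistical query learning [8], and polynomial regression is essentially optimal [5]. These results include the sigmoid, so they do not locate the boundary on the unit ball. For homogeneous activations they transfer to the ball by rescaling, and we do not claim hardness of the ReLU as new. Oscillating networks were used for statistical query bounds in [18], and our counting argument is the standard one [3].

Periodic labels connect learning to lattices in [6, 19, 20], building on continuous LWE [4]. We use Regev's iterative quantum reduction [14] and the passage from discrete to continuous Gaussian samples in [4]. We need superpolynomially many samples, with labels generated by a network, so we give the reduction in full. Detecting analyticity through Gaussian-windowed Fourier coefficients is the idea of the Fourier–Bros–Iagolnitzer transform [17]. Theorem 4 is a quantitative version whose windows shrink at the ends of the interval.

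## 3 Preliminaries I: Networks and Learning Problems

An *activation* is a 1-Lipschitz function $\sigma:[-1,1]\to[-1,1]$. A *neuron* is a function $x\mapsto\sigma(\langle w,x\rangle)$ on the unit ball of $\mathbb R^D$, with $\|w\|\le1$. A *network* is a finite sum
$$f(x)=\sum_j a_j\sigma(\langle w_j,x\rangle),\qquad \|w_j\|\le1,\quad \sum_j|a_j|\le1 .$$

A learner receives independent examples $(x,y)$ from an unknown distribution with $\|x\|\le1$ and $|y|\le1$. It may return any hypothesis $h$, and must succeed with probability $2/3$. We always clip $h$ to $[-1,1]$.

The *full problem* is to come within $\epsilon$ of the expected loss of the best network, for the absolute or the squared loss. Our lower bounds hold for two easier problems:

- **Problem A (one neuron).** Achieve $\mathbb E|h(x)-y|\le\min_w\mathbb E|\sigma(\langle w,x\rangle)-y|+\epsilon$.
- **Problem B (probabilistic concepts [12]).** Given that $y\in\{\pm1\}$ and that $f(x)=\mathbb E[y\mid x]$ is a network, achieve $\mathbb E(h-f)^2\le\epsilon$.

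The *cost* of a randomized algorithm bounds its program length, its running time and the time to evaluate $h$. A statistical query (SQ) algorithm instead asks for expectations of functions $q(x,y)\in[-1,1]$, and receives them with adversarial error at most $\tau$. Its cost is the larger of $1/\tau$ and the number of queries. *Polynomial* means polynomial in $D$ and $1/\epsilon$.

## 4 Preliminaries II: Lattices

Let $L\subset\mathbb R^n$ be a lattice with dual $L^*$, and let $\lambda^*$ be the length of a shortest nonzero vector of $L^*$. Let $\lambda_n$ be the least radius containing $n$ independent vectors of $L$. Then $\lambda_n\lambda^*\ge1$. By *SIVP* we mean the problem of finding, from a basis, $n$ independent vectors of $L$ of length at most $12n^{3/2}\lambda_n$.

**Hypothesis H.** *There are $c_0>0$ and a polynomial $\ell(n)$ such that, for all large $n$, quantum circuits solving SIVP with probability $2/3$ on every basis of $\ell(n)$ bits have size at least $2^{c_0n}$.*

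Put $\Gamma_r(x)=e^{-\pi\|x\|^2/r^2}$, and let $\mathcal D_{L,r}$ be the distribution on $L$ proportional to $\Gamma_r$. A *decoder of radius* $d<\lambda^*/2$ maps each point within distance $d$ of $L^*$ to the nearest point of $L^*$. We use four published facts.

- **(L1)** [2; 14, §2] A sample of $\mathcal D_{L,r}$ is longer than $r\sqrt n$ with probability at most $2^{-n}$. If $r\le\lambda^*/\sqrt n$, then $\sum_{l\in L^*\setminus\{0\}}\Gamma_r(l)\le2^{-n}$.
- **(L2)** [14, Corollary 3.16] If $r\ge\sqrt{2n}/\lambda^*$, then $n^2$ independent samples of $\mathcal D_{L,r}$ span $\mathbb R^n$ with probability $1-2^{-\Omega(n)}$.
- **(L3)** [14, Lemma 3.14] Given a decoder of radius $d$, a polynomial-time quantum algorithm samples $\mathcal D_{L,r}$ with $r=\sqrt{n/2}/d$, up to total variation error $2^{-\Omega(n)}$.
- **(L4)** [1] Basis reduction gives, in polynomial time, a number in $[\lambda^*,2^{n/2}\lambda^*]$ and a decoder of radius $2^{-n}\lambda^*$.

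As in [14], real numbers are stored with polynomially many bits, and we suppress the resulting exponentially small errors.

## 5 Taylor Weight of an Activation

Define the *Taylor weight* $W_\sigma(\epsilon)$ as the infimum of those $W\ge1$ for which some real series $p(t)=\sum_ja_jt^j$ satisfies
$$\sum_j|a_j|\le W,\qquad \sup_{|t|\le1}|p(t)-\sigma(t)|\le\epsilon .$$
The degree is unrestricted. All proofs are in the supplementary section.

**Theorem 1.** *Given $W\ge W_\sigma(\epsilon/16)$, a kernel machine solves the full problem with $O(W^2/\epsilon^3)$ examples in time $\mathrm{poly}(D,W,1/\epsilon)$.*

### 5.1 Growth Properties

Let $\rho_\sigma$ be the supremum of those $\rho\le\pi/4$ for which $\sigma\circ\tanh$ has a bounded holomorphic extension to $\{|\operatorname{Im}s|<\rho\}$. Set $\rho_\sigma=0$ if there are none. The map $\tanh$ sends this strip onto a lens with vertices $\pm1$, and the lens is the unit disc when $\rho=\pi/4$.

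**Lemma 2.** *Let $H$ be holomorphic and bounded by $B\ge1$ on $\{|\operatorname{Im}s|<\rho\}$, where $\rho\le\pi/4$. If $|H-\sigma\circ\tanh|\le\epsilon/2$ on $\mathbb R$, then*
$$W_\sigma(\epsilon)\le\frac{24}{\epsilon}\Big(\frac{8B}{\rho\epsilon}\Big)^{1/\rho}.$$

**Theorem 3.** *Every activation satisfies $\log W_\sigma(\epsilon)\le C/\epsilon$ and, with $1/0=\infty$,*
$$\frac{\pi}{4\rho_\sigma}-1\ \le\ \limsup_{\epsilon\to0}\frac{\log W_\sigma(\epsilon)}{\log(1/\epsilon)}\ \le\ \frac1{\rho_\sigma}+1 .$$

### 5.2 Local Oscillation

Extend $\sigma$ continuously to $\mathbb R$ by constants. For $|t|<1$ put
$$\nu(t)=\frac{1-t^2}{8\sqrt n},\qquad V_n(t,\gamma)=\mathbb E\big[\sigma(t+\nu(t)S)\,e^{-i\gamma S}\big].$$
The scale $\nu(t)$ is one that a neuron with pre-activation near $t$ can attain on an $n$-dimensional Gaussian cloud inside the ball. The next theorem shows that large Taylor weight is always visible at this scale.

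**Theorem 4.** *There is an absolute constant $C_1\ge1$ with the following property. If $|V_n(t,\gamma)|\le\epsilon^2/16$ for all $|t|<1$ and $\gamma\ge8\sqrt n$, then $W_\sigma(\epsilon)\le(e^n/\epsilon)^{C_1}$.*

## 6 Hardness, Optimality and Classification

From now on $n$ exceeds a sufficiently large absolute constant. Call $\sigma$ *$(n,\eta)$-rough* if, for some $|t|<1$ and $\gamma\ge8\sqrt n$,
$$|V_n(t,\gamma)|\ge\eta\ge e^{-n/100}.$$
Put $\theta=\eta^2/(1600n)$, so that $\theta\ge e^{-n/40}$. Roughness yields networks that contain only high frequencies, up to an exponentially small error.

**Lemma 5.** *Let $\sigma$ be $(n,\eta)$-rough. There are a map $x(\cdot)$ from $\mathbb R^n$ to the unit ball of $\mathbb R^{n+2}$, a network $f_u$ for each unit $u\in\mathbb R^n$, and a sum of $O(n)$ terms*
$$F(z)=\sum_kc_k\cos(\omega_kz+\varphi_k),\qquad c_k\ge0,\quad\sum_kc_k\le\tfrac12,\quad4\sqrt n\le\omega_k\le2/\eta,$$
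*with the following properties.*

1. *$\mathbb E|f_u(x(G))-F(\langle u,G\rangle)|=O(e^{-n/2})$.*
2. *Let $P_u$ be the law of $(x(G),y)$, where $y=\pm1$ has conditional mean $f_u(x(G))$. Every solution $h$ of Problem A or B on $P_u$ with accuracy $\theta$ satisfies $\mathbb E[hf_u]\ge\theta$ and $\mathbb E[h(x(G))F(\langle u,G\rangle)]\ge\theta$.*

### 6.1 Statistical Query Analysis

Networks $f_u$ with well-separated directions are almost orthogonal, which gives an unconditional bound.

**Theorem 6.** *If $\sigma$ is $(n,\eta)$-rough, every SQ algorithm for Problem A or B with dimension $n+2$ and accuracy $\theta$ has cost at least $e^{n/30}$.*

### 6.2 Lattice Analysis

Given a point near $L^*$, lattice samples let us simulate $P_u$, where $u$ is the direction of the unknown offset. A successful hypothesis reveals the offset. Since the frequencies are at least $4\sqrt n$, this doubles the radius of the decoder that produced the samples.

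**Theorem 7.** *Let $\sigma$ be $(n,\eta)$-rough, and suppose that a randomized algorithm of cost $T$ solves Problem A or B with dimension $n+2$ and accuracy $\theta$. If $\ell\ge n$ and $\ell T/\eta\le e^{cn}$, then a quantum circuit of size $(\ell T/\eta)^C$ solves SIVP on all $n$-dimensional bases of $\ell$ bits.*

### 6.3 Classification of Activations

The lower bounds in this subsection hold unconditionally for SQ algorithms. Under Hypothesis H they hold for all randomized algorithms, with constants depending on that hypothesis.

**Theorem 8.** *There are $c,C>0$, independent of $\sigma$ and $\epsilon$, with the following property. If $W=W_\sigma(\epsilon)\ge(2/\epsilon)^C$, then in some dimension $D\le2+\log W$, solving Problem A or B with accuracy $c\epsilon^5$ has cost at least $W^c$.*

**Corollary 9.** *If $\rho_\sigma>0$, the full problem can be solved in polynomial time. For each of the three problems, the best exponent of $1/\epsilon$ then lies between $c/\rho_\sigma-C$ and $C/\rho_\sigma$. If $\rho_\sigma=0$, neither Problem A nor Problem B has an algorithm of polynomial cost.*

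Analyticity on $[-1,1]$ implies $\rho_\sigma>0$, which in turn implies analyticity on $(-1,1)$. Neither implication reverses. After normalization, $(1-t)^{3/2}$ is easy, because it is bounded on the disc. The function $(1-t)^2\sin\frac1{1-t}$ is hard, because it is unbounded on every lens.

Intermediate costs also occur. For $s>1$ and a small constant $c_s$, the infinitely differentiable activation
$$\sigma(t)=c_s\sum_{k\ge1}e^{-k^{1/s}}\cos kt\tag{1}$$
has $\log W_\sigma(\epsilon)=\Theta_s(\log^s(1/\epsilon))$. By Theorems 1 and 8, its optimal dependence on the accuracy is $\exp(\Theta_s(\log^s(1/\epsilon)))$.

Now let $\psi:\mathbb R\to\mathbb R$ be locally Lipschitz. Applying Corollary 9 to normalizations of $\psi(Bt)$ shows that polynomial-time learning is possible for every fixed weight bound $B$ exactly when $\psi$ is real-analytic. Thus tanh, softplus and GELU are easy, while ELU, softsign and the squared ReLU are hard. The same criterion applies to any fixed function of several linear units, such as a deep network with fixed upper layers.

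**Corollary 10.** *Assume Hypothesis H, and let $\psi:\mathbb R^k\to\mathbb R$ be locally Lipschitz. Consider agnostic learning of*
$$\{x\mapsto\psi(Ax+b):\ \|A\|_{\rm op}\le B,\ \|b\|\le B\}$$
*with absolute loss and labels in $[-B,B]$. This is possible in polynomial time for every fixed $B$ if and only if $\psi$ is real-analytic.*

## 7 Conclusions

The Taylor weight determines the cost of learning bounded-norm networks with one hidden layer, up to polynomial changes in cost and accuracy. It is polynomial exactly when the activation is bounded and holomorphic on a lens. Because of the change in accuracy, we do not determine the power of $1/\epsilon$ in the exponent for finitely smooth activations such as the ReLU. Our lower bounds also do not cover noiseless real-valued labels.

## Supplementary: Details of Proofs

### Taylor Weight of an Activation

**Proof of Theorem 1.** Let $r=1-\epsilon/16$. The feature map $x\mapsto(r^jx^{\otimes j})_{j\ge0}$ has kernel $(1-r^2\langle x,x'\rangle)^{-1}$ and squared norm at most $16/\epsilon$.

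Take $p=\sum a_jt^j$ within $\epsilon/16$ of $\sigma$, with $\sum|a_j|\le2W$. The vector $(a_jw^{\otimes j})_j$ has norm at most $2W$ and represents $p(r\langle w,x\rangle)$, which is within $\epsilon/8$ of the neuron. By convexity, every network is uniformly within $\epsilon/8$ of the ball of radius $2W$ in the kernel space.

Continue the loss linearly for predictions outside $[-1,1]$, leaving the absolute loss unchanged. It is then convex and 4-Lipschitz, and clipping does not increase it. So the best loss in the ball exceeds the best network loss by at most $\epsilon/2$.

After $m$ steps, averaged projected stochastic gradient descent has expected excess loss $O(W/\sqrt{\epsilon m})$ over the ball [7, Chapter 14]. Take $m=CW^2/\epsilon^3$ and apply Markov's inequality. ∎

### Growth Properties

**Proof of Lemma 2.** Put $\Omega=\rho^{-1}\log(8B/(\rho\epsilon))$, and define the entire function
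$$H_\Omega(s)=\int_{\mathbb R}H(a)\,e^{-(s-a)^2}\,\frac{\sin\Omega(s-a)}{\pi(s-a)}\,da .$$

For real $s$, move the contour to $\operatorname{Im}a=-\rho'$, where $\rho'<\rho$, and split the sine into two exponentials. Move the one that decays in the upper half-plane to $\operatorname{Im}a=\rho'$. The residue contributes $H(s)$. Bounding the two remaining integrals and letting $\rho'\to\rho$ gives
$$|H_\Omega(s)-H(s)|\le\frac{e^{\rho^2}}{\sqrt\pi\,\rho}Be^{-\Omega\rho}\le\epsilon/4 .$$

On $\mathbb R$ we have $|H|\le2$. Also $|\sin(\Omega z)/z|\le\Omega e^{\Omega|\operatorname{Im}z|}$. Hence, on the strip $|\operatorname{Im}s|<\pi/4$,
$$|H_\Omega|\le3\Omega e^{\pi\Omega/4}\le6e^\Omega .$$

The function $Q=H_\Omega\circ\operatorname{artanh}$ is therefore bounded by $6e^\Omega$ on the unit disc, and so is each of its Taylor coefficients. The series $\operatorname{Re}Q((1-\epsilon/4)t)$ has coefficient sum at most $24e^\Omega/\epsilon$. Its distance from $\sigma$ on $[-1,1]$ is at most $\epsilon/4+\epsilon/2+\epsilon/4$. ∎

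**Proof of Theorem 3.** Jackson's theorem gives an $\epsilon$-approximant of degree $O(1/\epsilon)$, bounded by 2. Its Chebyshev coefficients are at most 4, and the $j$th Chebyshev polynomial has coefficient sum at most $3^j$. Thus $\log W_\sigma(\epsilon)\le C/\epsilon$.

The upper bound on the limit superior is Lemma 2 with $H=\sigma\circ\tanh$.

For the lower bound, suppose $W_\sigma(\epsilon)=O(\epsilon^{-A})$. Choose series $p_j$ with error at most $2^{-j}$ and coefficient sum $O(2^{Aj})$. Then $(p_{j+1}-p_j)\circ\tanh$ is at most $2^{1-j}$ on $\mathbb R$, and is $O(2^{Aj})$ for $|\operatorname{Im}s|\le\pi/4$. By the three-lines theorem it is
$$O\big(2^{-j(1-\vartheta)+Aj\vartheta}\big)\quad\text{for }|\operatorname{Im}s|\le\vartheta\pi/4 .$$
These bounds are summable when $\vartheta<1/(1+A)$. The telescoping series is then a bounded holomorphic extension of $\sigma\circ\tanh$, so $\rho_\sigma\ge\pi/(4(1+A))$. ∎

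### Local Oscillation

**Proof of Theorem 4.** Let $\delta=\epsilon/4$ and $\chi(z)=\sigma(t+\nu(t)z)e^{-z^2/4}$. The Fourier transform of $\chi$ is $2\sqrt\pi\,V_n(t,\cdot)$, so
$$\mathbb E\chi(\delta Z)=\frac1{\sqrt\pi}\int_{\mathbb R}V_n(t,\gamma)e^{-\delta^2\gamma^2/2}\,d\gamma .$$
The left side is within $\nu(t)\delta+\delta^2/4\le\delta/2$ of $\sigma(t)$.

Let $P(t)$ be the part of the right side with $|\gamma|\le8\sqrt n$. On the remaining part, $|V_n|\le\delta^2$ by hypothesis and conjugate symmetry, so that part is at most $\sqrt2\,\delta$. Therefore $|P-\sigma|\le\epsilon/2$ on $(-1,1)$.

We now extend $P$. A change of variable gives
$$V_n(t,\gamma)=\frac1{2\sqrt\pi\,\nu(t)}\int_{\mathbb R}\sigma(a)\,e^{-\zeta^2/4-i\gamma\zeta}\,da,\qquad\zeta=\frac{a-t}{\nu(t)} .$$
Let $t=\tanh s$ with $|\operatorname{Im}s|<1/8$. We have
$$1-t^2=\cosh^{-2}s,\qquad|\arg\cosh s|\le|\operatorname{Im}s|,\qquad\operatorname{Im}t=\frac{\sin(2\operatorname{Im}s)}{2|\cosh s|^2}.$$
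Hence $|\arg\nu|\le1/4$ and $|\operatorname{Im}t|\le\sqrt n\,|\nu|$. In particular $\operatorname{Re}\nu^{-2}>0$, so the integral converges locally uniformly and is holomorphic in $s$.

Substitute $a=\operatorname{Re}t+|\nu|y$. Then $\zeta=e^{-i\alpha}(y-i\beta)$ with $|\alpha|\le1/4$ and $|\beta|\le\sqrt n$, and so
$$\operatorname{Re}\zeta^2\ge\tfrac78y^2-|y\beta|-\beta^2\ge\tfrac12y^2-2n .$$
For $|\gamma|\le8\sqrt n$ this gives
$$|V_n(t,\gamma)|\le\int_{\mathbb R}\exp\big(-y^2/8+8\sqrt n\,|y|+9n\big)\,dy\le e^{Cn}.$$
Apply Lemma 2 to $H=P\circ\tanh$, with $\rho=1/8$ and $B=e^{Cn}$. ∎

### Hard Networks

**Proof of Lemma 5.** Fix $t,\gamma$ witnessing roughness, and write $\nu=\nu(t)$. Integration by parts gives
$$|V_n(t,\gamma)|\le(\nu+\mathbb E|S|/2)/\gamma\le1/\gamma ,$$
so $\gamma\le1/\eta$.

*The function $F$.* Let $\phi$ have period $8\sqrt n$ and equal $\sigma(t+\nu z)$ on $[-4\sqrt n,4\sqrt n)$. Its Fourier coefficients satisfy $|\hat\phi(\omega)|\le1$. Define
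$$\Phi(z)=\mathbb E\big[\phi(z+Z')e^{-i\gamma Z'}\big]=\sum_{\omega\in\frac{\pi}{4\sqrt n}\mathbb Z}\hat\phi(\omega)\,e^{-(\omega-\gamma)^2/2}e^{i\omega z}.$$
The coefficients of this series have absolute sum at most $5\sqrt n$. Those with $|\omega-\gamma|>4\sqrt n$ contribute $O(e^{-n})$. Moreover
$$\mathbb E[\Phi(Z)e^{-i\gamma Z}]=\mathbb E[\phi(S)e^{-i\gamma S}]=V_n(t,\gamma)+O(e^{-n}).$$
So the real or the imaginary part of $\Phi(Z)$ has second moment at least $(\eta-O(e^{-n}))^2/2$. Take that part, keep the frequencies with $|\omega-\gamma|\le4\sqrt n$, and divide by $10\sqrt n$. The result $F$ has the stated form, and $\mathbb EF(Z)^2\ge\eta^2/(300n)$.

*The networks.* Let $m=\sqrt{1-|t|}$. Put $\tilde g=g$ if $\|g\|\le2\sqrt n$, and $\tilde g=0$ otherwise. For $|b|<2\sqrt n$ define
$$x(g)=\Big(\sqrt{|t|},\ \frac m{\sqrt2},\ \frac{m\tilde g}{\sqrt{8n}}\Big),\qquad w_{u,b}=\Big(\operatorname{sgn}(t)\sqrt{|t|},\ \frac{\sqrt2\,\nu b}m,\ \frac{\sqrt{8n}\,\nu u}m\Big).$$
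Both vectors have norm at most one, the second because $16n\nu^2\le m^4$. For $\|g\|\le2\sqrt n$,
$$\sigma(\langle w_{u,b},x(g)\rangle)=\phi(\langle u,g\rangle+b).$$

In the expectation defining $\Phi$, discard the event $|Z'|\ge2\sqrt n$ and round $Z'$ to a fine grid. Take the same real or imaginary part, and divide by $10\sqrt n$. This gives a network $f_u$, whose coefficients and values of $b$ do not depend on $u$. It is within $O(e^{-n})$ of $F(\langle u,g\rangle)$ whenever $\|g\|\le2\sqrt n$. Since $\Pr(\|G\|>2\sqrt n)\le e^{-n/2}$, property 1 follows, and $\mathbb Ef_u^2\ge4\theta$.

*Correlation.* In Problem B,
$$2\,\mathbb E[hf_u]\ge\mathbb Ef_u^2-\mathbb E(h-f_u)^2\ge3\theta .$$

For Problem A, note that $\mathbb E[yf_u]\ge4\theta$. Some neuron of $f_u$ therefore has correlation at least $4\theta$ with $y$ in absolute value. By rotation invariance this correlation does not depend on $u$, so we may make it positive by negating $F$ and all the $f_u$ if necessary. Since $|h-y|=1-hy$, a solution satisfies $\mathbb E[hf_u]=\mathbb E[hy]\ge3\theta$.

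In both cases $\mathbb E[hf_u]\ge3\theta/2$. Together with property 1, this proves property 2. ∎

### Statistical Query Analysis

**Proof of Theorem 6.** A random unit vector has inner product exceeding $1/2$ in absolute value with a fixed unit vector with probability at most $2e^{-n/8}$. We can therefore choose greedily a set $U$ of $\lceil e^{n/8}/2\rceil$ unit vectors whose pairwise inner products lie in $[-1/2,1/2]$.

For distinct $u,u'\in U$ we have $\|\omega_ku\pm\omega_{k'}u'\|^2\ge16n$. The Gaussian characteristic function then gives
$$|\mathbb E[F(\langle u,G\rangle)F(\langle u',G\rangle)]|\le e^{-8n}.$$
Hence $|\mathbb E[f_uf_{u'}]|=O(e^{-n/2})$, and the Gram matrix of $(f_u)_{u\in U}$ has norm at most 2. For every function $q(x)$ bounded by one,
$$\sum_{u\in U}(\mathbb E[qf_u])^2\le2.\tag{2}$$

Consider an algorithm of cost $T$ and fix its coins. Write each query as $q_0(x)+yq_1(x)$ with $|q_1|\le1$, and answer $\mathbb Eq_0$. By (2), this answer is valid for all but $2T^2$ of the laws $P_u$. By (2) and Lemma 5, the resulting hypothesis succeeds for at most $2/\theta^2$ of them.

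Give each $P_u$ the oracle that returns $\mathbb Eq_0$ whenever this is valid. Averaged over $U$, the success probability is at most $(2T^3+2/\theta^2)/|U|$. This is below $2/3$ if $T<e^{n/30}$. ∎

### Lattice Analysis

**Proof of Theorem 7.** The data of Lemma 5 do not depend on the lattice, and we build them into the circuit. Suppose that $d\le\lambda^*/(8\sqrt n)$ and that we have a classical decoder of radius $d/2$. Steps 1–4 construct one of radius $d$.

*Step 1: Gaussian samples with phases.* For $\omega\ge4\sqrt n$, consider pairs $(g,v)\in\mathbb R^n\times L$ with density proportional to
$$e^{-\|g\|^2/2}\ \Gamma_{1/(4d)}\Big(v-\frac{\omega g}{2\pi d}\Big).$$
The marginal of $v$ is $\mathcal D_{L,r}$, where
$$r^2=\frac1{16d^2}+\frac{\omega^2}{2\pi d^2}>\frac{2n}{d^2}.$$
Thus (L3) samples $v$ using the existing decoder. Given $v$, the vector $g$ is an explicit Gaussian. We call $(g,v)$ an $\omega$-pair, and treat the sampling as exact until Step 5.

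Let $z\in L^*+\xi$ with $\|\xi\|\le3d$. Poisson summation gives, up to a constant factor independent of $g$ and $z$,
$$\sum_{v\in L}\Gamma_{1/(4d)}\Big(v-\frac{\omega g}{2\pi d}\Big)e^{2\pi i\langle v,z\rangle}\ \propto\ \sum_{l\in L^*}\Gamma_{4d}(l+\xi)\,e^{i\omega\langle l+\xi,g\rangle/d}.$$
For $l\ne0$ we have $\|l+\xi\|\ge\|l\|/2$. By (L1), these terms have absolute sum at most $\sum_{l\ne0}\Gamma_{8d}(l)\le2^{-n}$. Normalizing by the case $z=0$, we obtain for every function $q$
$$\mathbb E\big[q(g)e^{2\pi i\langle v,z\rangle}\big]=\Gamma_{4d}(\xi)\,\mathbb E\big[q(G)e^{i\omega\langle\xi,G\rangle/d}\big]+O(2^{-n})\,\mathbb E|q(G)|.\tag{3}$$

*Step 2: running the learner.* We are given $z\in L^*+\xi$ with $\|\xi\|\le d$. Let $a$ range over a grid of $[0,2d]$ with spacing at most $\beta d$, where $\beta=c\theta\eta/T$. Put $z_a=z+a\mathbf e_1$ and $\xi_a=\xi+a\mathbf e_1$. Every $\xi_a$ has norm at most $3d$. By continuity, some grid point $a^*$ satisfies
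$$\big|\,\|\xi_{a^*}\|/d-1\,\big|\le\beta .$$
Let $u=\xi_{a^*}/\|\xi_{a^*}\|$.

For each $a$, generate examples as follows. With probability $c_ke^{\pi/16}$, draw an $\omega_k$-pair and a label $y=\pm1$ of mean $\cos(2\pi\langle v,z_a\rangle+\varphi_k)$. These probabilities sum to less than one. With the remaining probability, draw a standard Gaussian $g$ and a fair label. Output $(x(g),y)$.

Take $a=a^*$, so that $\Gamma_{4d}(\xi_a)=e^{-\pi/16}+O(\beta)$. Apply (3) at $0$ for the marginal of $g$, and at $z_a$ for the labels. Using $\omega_k\le2/\eta$ and Lemma 5, an example is within total variation $O(e^{-n/2}+\beta/\eta)$ of $P_u$. So $T$ examples are within $1/6$ of $P_u^{\otimes T}$.

With probability at least $1/2$, the learner therefore returns $h$ such that $\tilde h=h\circ x$ satisfies $\mathbb E[\tilde h(G)F(\langle u,G\rangle)]\ge\theta$. Since $\sum c_k\le1/2$, some $k$ then has
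$$\big|\mathbb E[\tilde h(G)e^{i\omega_k\langle u,G\rangle}]\big|\ge2\theta.\tag{4}$$
We run the learner $R$ times for each $a$, enforcing its cost bound. The value of $R$ is chosen in Step 4.

*Step 3: recovering the offset.* For each resulting triple $(a,h,k)$ and each $p\in\mathbb R^n$, define
$$q_p(g)=\tilde h(g-p)\,e^{\langle p,g\rangle-\|p\|^2/2},\qquad A(p)=\Gamma_{4d}(\xi_a)\,\mathbb E\big[q_p(G)e^{i\omega_k\langle\xi_a,G\rangle/d}\big].$$
Translating the Gaussian by $p$ gives the exact identity
$$A(p)=e^{i\omega_k\langle\xi_a,p\rangle/d}A(0).\tag{5}$$

We use $p=0$ and $p=p_j=\mathbf e_j/(2\omega_k)$ for $j\le n$. By (3), a fresh $\omega_k$-pair gives the estimate $q_p(g)e^{2\pi i\langle v,z_a\rangle}$ of $A(p)$, with bias $O(2^{-n})$ and second moment at most 2. A median of means over $O(Rn/\theta^2)$ pairs has error at most $\theta/(1000\sqrt n)$, except with probability $2^{-R}$.

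A triple with $a=a^*$ satisfying (4) has $|A(0)|\ge\theta$. Select any triple whose estimated $|A(0)|$ is at least $\theta/2$. By (5), the argument of $A(p_j)/A(0)$ is $(\xi_a)_j/(2d)$, which lies in $[-3/2,3/2]$. The estimates determine this argument to within $1/(100\sqrt n)$.

We thus obtain $\hat\xi$ with $\|\hat\xi-\xi\|\le d/50$. One call to the old decoder on $z-\hat\xi$ returns $z-\xi$.

*Step 4: fixing the randomness.* The pairs and the coins do not depend on $z$. Draw them once and store them, which makes Steps 2–3 a deterministic classical circuit.

Round all estimates $\hat\xi$, at every radius, to one sufficiently fine dyadic grid. Each input that a decoder ever receives is then a query of (L3) minus a bounded grid vector. There are only $2^{\mathrm{poly}(\ell)}$ such inputs. Take $R=\mathrm{poly}(\ell)$. A union bound shows that, with probability $1-2^{-n}$, the circuit is correct on all of them that lie within distance $d$ of $L^*$.

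The new decoder calls the old one once. The number of additional gates and the number of stored pairs are both $\mathrm{poly}(\ell T/\eta)$.

*Step 5: iteration.* Let $d_0$ be $2^{-2n}$ times the number supplied by (L4), so that (L4) decodes at radius $d_0$. Attempt the construction for $d_i=2^id_0$, $i=1,\dots,2n$. With each decoder, also draw $n^2$ vectors using (L3).

Decoder sizes grow additively, so the whole quantum circuit has size $\mathrm{poly}(\ell T/\eta)$. Over the stages with $d_i\le\lambda^*/(8\sqrt n)$, the accumulated error is
$$\mathrm{poly}(\ell T/\eta)\,2^{-\Omega(n)}=o(1),$$
provided the constant $c$ in the theorem is small enough.

The last of these stages has $d_i>\lambda^*/(16\sqrt n)$, so its sampling width lies in $[5n/\lambda^*,12n/\lambda^*]$. By (L1) and (L2), with probability $1-o(1)$ its vectors span $\mathbb R^n$ and have length at most
$$12n^{3/2}/\lambda^*\le12n^{3/2}\lambda_n .$$
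We need not identify that stage. Pool the vectors from all stages, discard any outside $L$, and select independent vectors greedily in order of length. ∎

### Classification of Activations

**Proof of Theorem 8.** Put $n=\lfloor\log W/(2C_1)\rfloor$ and $\eta=\epsilon^2/16$. If $C$ is large, then $n$ is large, $\eta\ge e^{-n/100}$, and $(e^n/\epsilon)^{C_1}<W$. By Theorem 4, $\sigma$ is $(n,\eta)$-rough. By Theorem 3, $n=O(1/\epsilon)$, so $\theta\ge c\epsilon^5$. The SQ claim now follows from Theorem 6.

For a general algorithm of cost $T$, Theorem 7 and Hypothesis H give $\ell(n)T/\eta\ge e^{c'n}$ for some constant $c'>0$. Enlarging $C$ ensures $\ell(n)/\eta\le e^{c'n/2}$. Hence $T\ge e^{c'n/2}\ge W^c$. ∎

**Proof of Corollary 9.** The upper bounds follow from Theorems 1 and 3.

Suppose an algorithm for Problem A or B has cost $\mathrm{poly}(D)\,\epsilon^{-a}$. By Theorem 8, for each $\epsilon$, either $W=W_\sigma(\epsilon)$ is below $(2/\epsilon)^C$, or
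$$W^c\le\mathrm{poly}(2+\log W)\,\epsilon^{-5a}.$$
The limit superior in Theorem 3 is therefore at most $\max(C,5a/c)$. This forces $\rho_\sigma>0$ and gives the stated bound on $a$. ∎

**The example (1).** Write $a_k=c_se^{-k^{1/s}}$. Truncating at $k=O_s(\log^s(1/\epsilon))$ gives the upper bound, since $\cos kt$ has coefficient sum $\cosh k$.

For the lower bound, let $p$ be an $\epsilon$-approximant with coefficient sum $W$, and let $k$ be the largest index with $a_k\ge2\epsilon$. Let $m$ be the largest even integer at most $k/(2\pi)$, and let $\Delta$ be the $m$th central difference at zero with step $\pi/k$.

All the cosines contribute to $\Delta\sigma$ with the same sign, so $|\Delta\sigma|\ge2^ma_k$. Cauchy's estimate on $[-1/4,1/4]$ gives
$$|\Delta p|\le W\,m!\,(2\pi/k)^m\le W .$$
Since $|\Delta(\sigma-p)|\le2^m\epsilon$, we obtain $W\ge2^m\epsilon$, where $m=\Theta_s(\log^s(1/\epsilon))$. ∎

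**Proof of Corollary 10.** Constants here may depend on $\psi$, $k$ and $B$.

Suppose $\psi$ is analytic. Its tensor Chebyshev series on $[-2B,2B]^k$ converges geometrically. Truncation gives an $\epsilon$-approximant $P$ of degree $O(\log(1/\epsilon))$. For $\|b\|\le B$, the polynomial $y\mapsto P(b+By)$ has coefficient sum $\mathrm{poly}(1/\epsilon)$. In the kernel space of Theorem 1, each product $\prod_i(r\langle w_i,x\rangle)^{\alpha_i}$ with $\|w_i\|\le1$ has norm at most one. The same algorithm therefore applies.

Conversely, fix a cube $b_0+[-1,1]^k$. Consider the functions
$$\sigma(t)=\psi(b+2t\mathbf e_i)/M,$$
where $b$ lies in the cube and $b_i=(b_0)_i$. One constant $M$ makes all of them activations. For large $B$, a single polynomial-time learner solves Problem A for all of them, after multiplying the labels by $M$.

Theorem 8 then gives a common polynomial bound on their Taylor weights. By the proof of Theorem 3, they extend to a common lens with a common bound. That lens contains a Bernstein ellipse of $[-1/2,1/2]$.

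It follows that the tensor Chebyshev coefficients of $\psi$ on the cube satisfy $|c_\alpha|\le Ce^{-c\alpha_i}$ for every $i$. Hence $|c_\alpha|\le Ce^{-c|\alpha|/k}$, and the series converges uniformly on a complex neighbourhood of the cube. Since $b_0$ was arbitrary, $\psi$ is real-analytic. ∎
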